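\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Dt}{|x(t)|_{\cL(y(t))}}
\newcommand{\Dz}{|x^0|_{\cL(y^0)}}

\title{\bf Connectivity and Set Input-to-State Stability with Multiple Moving Leaders: A Short Proof by Comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider first-order agents that track the convex hull of several moving leaders over a switching directed graph. The switching has a dwell time, all weights have a positive lower bound, and the weights between followers have an upper bound. Shi, Hong and Johansson proved that such a system is set input-to-state stable if and only if the graph is uniformly jointly connected to the leaders. We give a short, self-contained proof under the same assumptions. One explicit barrier, built from a linear filter that sees only the graph, bounds the tracking errors of all followers at all times. The same comparison argument recovers their theorems on set integral input-to-state stability, for uniformly jointly connected graphs and for jointly connected graphs that are bidirectional or have an acyclic union.
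\end{abstract}

\section{Introduction}

Agents that repeatedly move toward their neighbors can reach a common goal even if their network is disconnected at every instant \cite{jad,mor}. How much communication this requires, and how much disturbance it tolerates, are basic questions in multi-agent control.

With several leaders, the natural goal for the followers is the polytope that the leaders span \cite{cre,sh}. Shi, Hong and Johansson \cite{shj} treated leaders with unknown velocities and followers subject to disturbances. Their main result \cite[Theorem 4.1]{shj} states that, under a dwell time and bounds on the weights, set input-to-state stability (SISS) with respect to the moving polytope is equivalent to uniform joint L-connectivity (UJLC) of the graph. They also gave conditions for the integral version of this property (SiISS).

The usual way to exploit joint connectivity is to follow the actual trajectory from one agent to the next. One shows that an agent gains a margin from a neighbor, shows that part of the margin survives until it can be passed on, and iterates the resulting contraction. Moreau \cite{mor} argued in this way for linear consensus. The proof in \cite{shj} and its leaderless counterpart \cite{sj} carry the input through every one of these steps. Ancona, Bentaibi and Rossi \cite{abr} recently obtained explicit rates for consensus without inputs by applying barriers arc by arc. Closest to our starting point, Proskurnikov and Cao \cite{pc} reduced convergence to a fixed convex set to a scalar differential inequality. They assume that all weights are bounded, and they leave moving targets outside their scope.

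Input-to-state stability is more commonly proved with a Lyapunov function, a route that \cite{shj} set aside because of the moving set and the switching. We show that this route is available and short. It draws on two known ideas: weighted maximum norms for positive systems \cite{bcv,briat}, and time-dependent corrections that make a weak Lyapunov function strict under persistent excitation \cite{mm,ml}.

The theorems below are those of \cite{shj}, with new constants. Our contribution is the proof.
\begin{itemize}
\item We introduce a linear filter driven only by the graph, and obtain the SISS estimate from a single barrier built on it. No estimate of the trajectory is passed between agents or pasted across time intervals. We have not found this construction in earlier work.
\item Connectivity enters the sufficiency proof once, in a lower bound for the filter. This bound uses the classical count of a growing set of nodes, as in \cite{mor,shj}. Here the count is applied to monotone functions that involve no states, inputs or unknown weights, so it takes a few lines.
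\item A second barrier gives the SiISS theorems for the bidirectional and acyclic cases. In the bidirectional case we borrow the sorted sums of Hendrickx and Tsitsiklis \cite{ht}.
\end{itemize}
We use no result of \cite{shj} and no consensus theorem.

Section 2 states the problem and Section 3 proves the comparison lemma. Sections 4 and 5 treat SISS and SiISS, and Section 6 concludes.

\section{Problem Formulation}

We keep the setting of \cite{shj}. There are $n$ followers with states $x_i\in\mathbb R^d$ and $k$ leaders with states $y_l\in\mathbb R^d$. They are the nodes of a switching digraph $\cG_{\sigma(t)}$ with no loops and no arcs into leaders. Let $N_i(\sigma(t))$ be the set of followers, and $L_i(\sigma(t))$ the set of leaders, that have an arc into follower $i$ at time $t$. The dynamics are
\begin{equation}\label{sys}
\begin{aligned}
\dot y_l&=u_l(y,t),\\
\dot x_i&=\sum_{j\in N_i(\sigma(t))}a_{ij}(x,y,t)(x_j-x_i)+\sum_{l\in L_i(\sigma(t))}b_{il}(x,y,t)(y_l-x_i)+w_i(t),
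\end{aligned}
\end{equation}
with initial state $(x^0,y^0)$ at time $0$. The functions $a_{ij}$, $b_{il}$ and $w_i$ are continuous, and $u_l$ is continuous in $y$ and piecewise continuous in $t$. Solutions are locally absolutely continuous and need not be unique; our estimates hold for each of them. Differential relations are understood almost everywhere. Two assumptions are in force throughout.

\medskip
\noindent{\bf Assumption 1} (Dwell Time) The signal $\sigma$ is piecewise constant and right-continuous, and its switching instants are at least $\tau_D>0$ apart.

\medskip
\noindent{\bf Assumption 2} (Bounded Weights) There are constants with $0<a_*\le a_{ij}\le a^*$ and $0<b_*\le b_{il}$ for all $x,y,t$.

\medskip
No upper bound on $b_{il}$ is assumed. Write $\cG(I)$ for the union of the graphs $\cG_{\sigma(t)}$ over $t\in I$, and use a superscript $F$ for the subgraph on the followers.

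\begin{defn}
A graph is \emph{L-connected} if every follower can be reached from some leader by a directed path. The switching graph is \emph{jointly L-connected} (JLC) if $\cG([t,\infty))$ is L-connected for all $t\ge0$. It is \emph{uniformly jointly L-connected} (UJLC), with window $T>0$, if $\cG([t,t+T))$ is L-connected for all $t\ge0$.
\end{defn}

Let $\cL(y)$ be the convex hull of $y_1,\dots,y_k$. Let $|p|_{\cL(y)}$ be the Euclidean distance from a point $p$ to $\cL(y)$, and put $|x|_{\cL(y)}=\max_i|x_i|_{\cL(y)}$. The input is the stacked vector $z(t)=(u(y(t),t),w(t))$, and $\|z\|_\infty=\sup_{t\geq0}|z(t)|$.

\begin{defn}
System \eqref{sys} is \emph{SISS} if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$ such that
\[
\Dt\le\beta(\Dz,t)+\gamma(\|z\|_\infty),\qquad t\ge0,
\]
for all initial states and all bounded inputs. It is \emph{SiISS} if such a bound holds for all initial states and all inputs with $\int_0^t\gamma(|z(s)|)\,ds$ in place of $\gamma(\|z\|_\infty)$.
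\end{defn}

It is convenient to merge the leaders into one node $0$. Let $\bar N_i(t)$ consist of $N_i(\sigma(t))$, together with $0$ when $L_i(\sigma(t))\neq\emptyset$. Along a given solution we regard the weights as functions of time, and we set
\[
a_{i0}=\sum_{l\in L_i(\sigma(t))}b_{il},\qquad \alpha=\min\Big\{a_*,\,b_*,\,\frac1{2\tau_D}\Big\}.
\]
Then $\bar N_i(t)$ has at most $n$ elements, and for $j\in\bar N_i(t)$,
\begin{equation}\label{wts}
a_{ij}\ge\alpha,\qquad\text{and}\qquad a_{ij}\le a^*\ \text{ if } j\ne0 .
\end{equation}

We need one standard fact from real analysis.

\begin{lem}\label{max}
Let $f_1,\dots,f_m$ be locally absolutely continuous, and let $F(t)$ be the $r$-th largest of their values at $t$, for a fixed $r$. Then $F$ is locally absolutely continuous. For almost every $t$, we have $\dot F(t)=\dot f_i(t)$ for each $i$ with $F(t)=f_i(t)$.
\end{lem}

\begin{proof}
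$F$ is a Lipschitz function of $(f_1,\dots,f_m)$. The derivative of $F-f_i$, where it exists, vanishes at each non-isolated zero of $F-f_i$, and the isolated zeros are countable.
\end{proof}

\section{Convergence Estimation}

Fix a solution of \eqref{sys} and define
\[
\rho_0\equiv0,\qquad \rho_i(t)=|x_i(t)|_{\cL(y(t))}\quad(1\le i\le n),\qquad q=\max_l|u_l|+\max_i|w_i|\le\sqrt2\,|z| .
\]
The first lemma removes the geometry. For a fixed target and squared distances, an inequality of this kind appears in \cite[Section 4.1]{pc}.

\begin{lem}\label{dist}
The functions $\rho_1,\dots,\rho_n$ are locally absolutely continuous and satisfy
\[
\dot\rho_i\le\sum_{j\in\bar N_i(t)}a_{ij}(\rho_j-\rho_i)+q .
\]
\end{lem}

\begin{proof}
The distance $|p|_{\cL(y)}$ is convex in $p$. It changes by at most $|p-p'|+\max_l|y_l-y_l'|$ when $(p,y)$ is replaced by $(p',y')$, as one sees by keeping the coefficients of a convex combination fixed. In particular, $\rho_i$ is locally absolutely continuous.

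Take a time $t$ at which \eqref{sys} holds and $\dot\rho_i$ exists. For small $h>0$, the point
\[
p_h=x_i+h\sum_{j\in N_i}a_{ij}(x_j-x_i)+h\sum_{l\in L_i}b_{il}(y_l-x_i),
\]
with everything evaluated at $t$, is a convex combination of agents' states. Also $x_i(t+h)=p_h+hw_i+o(h)$ and $y_l(t+h)=y_l+hu_l+o(h)$. The leaders are at distance $\rho_0=0$, so the two properties above give
\[
\rho_i(t+h)\le|p_h|_{\cL(y(t))}+hq+o(h)\le\rho_i+h\sum_{j\in\bar N_i(t)}a_{ij}(\rho_j-\rho_i)+hq+o(h).\qedhere
\]
\end{proof}

Functions that satisfy the reverse inequality are barriers for the distances.

\begin{lem}\label{comp}
Let $B_0\equiv0$. Suppose that $B_1,\dots,B_n$ are locally absolutely continuous, that $B_i(t_0)\ge\rho_i(t_0)$, and that for $t\geq t_0$
\begin{equation}\label{bar}
\dot B_i-\sum_{j\in\bar N_i(t)}a_{ij}(B_j-B_i)\ge q,\qquad 1\le i\le n.
\end{equation}
Then $\rho_i(t)\le B_i(t)$ for all $i$ and all $t\ge t_0$.
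\end{lem}

\begin{proof}
Let $M=\max_{0\le i\le n}(\rho_i-B_i)$, so that $M(t_0)=0$. We apply Lemma \ref{max}. If the maximum is attained at $i=0$, then $\dot M=0$. If it is attained at $i\ge1$, then Lemma \ref{dist} and \eqref{bar} give $\dot M\le\sum_{j\in\bar N_i(t)}a_{ij}(\rho_j-B_j-M)\le0$. Hence $M\le0$.
\end{proof}

The barrier $B_i=\Dz+\int_0^tq$ shows that the followers cannot escape in finite time. Solutions therefore exist for as long as the leaders' trajectory does, and for all time if $z$ is bounded.

\section{Connectivity and SISS}

\subsection{Main results}

The following is \cite[Theorem 4.1]{shj}, together with an explicit estimate.

\begin{theorem}\label{main}
Under Assumptions 1 and 2, system \eqref{sys} is SISS if and only if $\cG_{\sigma(t)}$ is UJLC. If it is UJLC with window $T$, then
\begin{equation}\label{est}
\Dt\le2e^{-\lambda t}\Dz+2\sqrt2\int_0^te^{-\lambda(t-s)}|z(s)|\,ds ,
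\end{equation}
where $\lambda=na^*\varepsilon$, $\varepsilon=(\alpha\tau_D)^ne^{-2n^2a^*T_0}$ and $T_0=T+2\tau_D$.
\end{theorem}

A barrier that is the same for all followers cannot decrease while some follower has no arc from a leader. We therefore lower the barrier of follower $i$ by a fraction $\phi_i$, which records how recently the leaders have reached it. With $K=2na^*$, define
\begin{equation}\label{filt}
\phi_0\equiv1,\qquad \dot\phi_i=-K\phi_i+\alpha\sum_{j\in\bar N_i(t)}\phi_j,\qquad\phi_i(0)=\tfrac12\qquad(1\le i\le n).
\end{equation}
This filter depends on $\sigma$ and the constants, but not on the solution. The vector $(\phi_1,\dots,\phi_n)$ stays in the cube $[0,\frac12]^n$, since on its faces $\dot\phi_i\ge0$ when $\phi_i=0$, and $\dot\phi_i\le-na^*+n\alpha\le0$ when $\phi_i=\frac12$.

\begin{lem}\label{low}
If $\cG_{\sigma(t)}$ is UJLC with window $T$, then $\phi_i(t)\ge\varepsilon$ for all $i$ and all $t\ge0$.
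\end{lem}

\begin{proof}
Put $c=\alpha\tau_D\le\frac12$, so that $\varepsilon=c^ne^{-KnT_0}$. The functions $g_i=e^{Kt}\phi_i$ are nondecreasing, because $g_0=e^{Kt}$ and $\dot g_i=\alpha\sum_{j\in\bar N_i(t)}g_j$ for $i\ge1$. This proves the claim for $t\le nT_0$.

For $t=s+nT_0$ with $s\ge0$, let $s_m=s+mT_0$ and
\[
S_m=\{\,i\in\{0,\dots,n\}:\ g_i(s_m)\ge c^me^{Ks}\,\}.
\]
Then $0\in S_0\subseteq S_1\subseteq\cdots$. Suppose that $S_m$ omits a node. By UJLC, an arc from some $j\in S_m$ to some $i\notin S_m$ is present at a time in $[s_m+\tau_D,s_{m+1}-\tau_D)$. By Assumption 1, it is present on a subinterval of $[s_m,s_{m+1}]$ of length $\tau_D$. Hence $g_i(s_{m+1})\ge\alpha\tau_D\,g_j(s_m)$, and $i\in S_{m+1}$. So $S_n$ contains all $n+1$ nodes, which is the claim.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

\emph{``If'' part.} For each $j\in\bar N_i(t)$ we have
\[
a_{ij}(\phi_j-\phi_i)\ge\alpha\phi_j-a^*\phi_i .
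\]
For $j\ne0$ this follows from \eqref{wts}. For $j=0$ it follows from $a_{i0}(1-\phi_i)\ge\alpha(1-\phi_i)$ and $\alpha\le a^*$. Summing over $j$, and then using \eqref{filt} and Lemma \ref{low}, we get
\begin{equation}\label{key}
\sum_{j\in\bar N_i(t)}a_{ij}(\phi_j-\phi_i)-\dot\phi_i\ \ge\ (K-na^*)\phi_i\ \ge\ \lambda .
\end{equation}
Let $R\ge0$ solve $\dot R=-\lambda R+2q$ with $R(0)=2\Dz$, and set
\[
B_i=(1-\phi_i)R,\qquad 0\le i\le n.
\]
Then $B_0\equiv0$ and $B_i(0)\ge\rho_i(0)$. For $i\ge1$, inequality \eqref{key} and $0\le\phi_i\le\frac12$ give
\[
\dot B_i-\sum_{j\in\bar N_i(t)}a_{ij}(B_j-B_i)\ \ge\ \lambda R+(1-\phi_i)(2q-\lambda R)\ \ge\ q .
\]
By Lemma \ref{comp}, $\rho_i\le B_i\le R$. Solving for $R$ and using $q\le\sqrt2|z|$ yields \eqref{est}. Thus the system is SISS with $\beta(r,t)=2re^{-\lambda t}$ and $\gamma(r)=2\sqrt2\,r/\lambda$.

\medskip
\noindent\emph{``Only if'' part.} Suppose that the system is SISS with gain $\gamma$, and that $\cG([s,s+T))$ is not L-connected. Let $U\ne\emptyset$ be the set of followers that no leader reaches in this graph. Start all agents at the origin and take $w=0$. Keep the leaders at rest until time $s$, and then move them all with the same constant unit velocity.

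Along the resulting solution, the weights are locally bounded functions of time. On $[0,s]$ the vector $x$ solves a homogeneous linear equation, so $x(s)=0$. On $[s,s+T)$ no arc enters $U$ from outside, so $(x_i)_{i\in U}$ also solves a homogeneous linear equation and stays at $0$. At time $s+T$ these followers are at distance $T$ from the leaders' common position. Since $\Dz=0$ and $\|z\|_\infty=\sqrt k$, SISS gives $T\le\gamma(\sqrt k)$. Hence the graph is UJLC with any window longer than $\gamma(\sqrt k)$. \hfill$\square$

\begin{remark}
Under UJLC, the proof exhibits an ISS-Lyapunov function,
\[
V(t,x,y)=\max_{1\le i\le n}\frac{|x_i|_{\cL(y)}}{1-\phi_i(t)},\qquad |x|_{\cL(y)}\le V\le2|x|_{\cL(y)} .
\]
Indeed, starting the comparison at any time $t_0$ with $R(t_0)=V(t_0,x(t_0),y(t_0))$ gives $V\le R$ afterwards. Hence $\dot V\le-\lambda V+2\sqrt2|z|$ along solutions, for all weights that satisfy Assumption 2.
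\end{remark}

\section{Connectivity and SiISS}

\subsection{Main results}

The next two statements are \cite[Theorems 5.1--5.3]{shj}. We call a graph \emph{bidirectional} if the reverse of each arc is also an arc, possibly with a different weight.

\begin{theorem}\label{i1}
Under Assumptions 1 and 2, if $\cG_{\sigma(t)}$ is UJLC, then system \eqref{sys} is SiISS with $\gamma(r)=2\sqrt2\,r$.
\end{theorem}

\begin{theorem}\label{i2}
Let Assumptions 1 and 2 hold. Suppose that $\cG^F_{\sigma(t)}$ is bidirectional for all $t$, or that $\cG^F([0,\infty))$ is acyclic. Then system \eqref{sys} is SiISS if and only if $\cG_{\sigma(t)}$ is JLC, and in that case one can take $\gamma(r)=\sqrt2\,r$.
\end{theorem}

\begin{remark}
The gain obtained in \cite{shj} for the UJLC and bidirectional cases is $(4n+1)\sqrt2\,r$; the gains above do not depend on $n$. Estimate \eqref{est} also gives set tracking, $\Dt\to0$, whenever the graph is UJLC and $z$ tends to zero or is integrable.
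\end{remark}

\subsection{Proofs}

\noindent{\bf Proof of Theorem \ref{i1}.} Use $e^{-\lambda(t-s)}\le1$ in \eqref{est}. \hfill$\square$

\medskip
\noindent{\bf Proof of Theorem \ref{i2}.} \emph{``If'' part.} We compare with the system that always uses the least favorable weights. Let $f(r)=\max\{\alpha r,a^*r\}$ and define
\[
v_0\equiv0,\qquad\dot v_i=\sum_{j\in\bar N_i(t)}f(v_j-v_i),\qquad v_i(0)=1\qquad(1\le i\le n).
\]
The right-hand side is Lipschitz, and the signs on the faces show that the cube $[0,1]^n$ is invariant. Put $B_0\equiv0$ and $B_i=\Dz\,v_i+\int_0^tq$ for $i\ge1$. By \eqref{wts},
\[
a_{ij}(B_j-B_i)\le\Dz\,f(v_j-v_i),\qquad j\in\bar N_i(t),
\]
where for $j=0$ we use $f(-v_i)=-\alpha v_i$. So \eqref{bar} holds, and Lemma \ref{comp} gives
\[
\Dt\le\Dz\max_iv_i(t)+\sqrt2\int_0^t|z(s)|\,ds .
\]
The trajectory $v$ does not depend on the solution of \eqref{sys}. It therefore suffices to prove $v(t)\to0$, for then we may take $\beta(r,t)=r\big(e^{-t}+\sup_{s\ge t}\max_iv_i(s)\big)$.

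Call an arc \emph{recurrent} if it is present at arbitrarily large times. By Assumption 1, such an arc is present for an infinite total time. The other arcs eventually disappear, so by JLC the recurrent arcs form an L-connected graph.

\emph{Acyclic case.} Number the followers so that $j<i$ for every arc $(j,i)$. Suppose inductively that $v_j\to0$ for all $j<i$, and fix $\delta>0$. Once these $v_j$ stay below $\delta$, the function $p=\max\{v_i-\delta,0\}$ satisfies $\dot p\le-\alpha|\bar N_i(t)|\,p$. A recurrent arc enters $i$, so $\int_0^\infty|\bar N_i(t)|\,dt=\infty$ and $p\to0$. As $\delta$ is arbitrary, $v_i\to0$.

\emph{Bidirectional case.} Following \cite{ht}, sort the followers' values as $v_{(1)}\ge\dots\ge v_{(n)}$, and put $W=\sum_{m=1}^n\theta^mv_{(m)}$ with $\theta=\alpha/(2a^*)$. By Lemma \ref{max}, $\dot W=\sum_i\theta^{m(i)}\dot v_i$, where $m(i)$ is the current rank of $i$ and ties are broken arbitrarily. The two arcs between neighbors $i,j$ with $m(i)<m(j)$ contribute
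\[
\big(a^*\theta^{m(j)}-\alpha\theta^{m(i)}\big)|v_i-v_j|\le-\tfrac12\alpha\theta^n|v_i-v_j|
\]
to $\dot W$, and an arc $(0,i)$ contributes at most $-\alpha\theta^n|v_i-v_0|$. Thus
\[
\dot W\le-\tfrac14\alpha\theta^nE,\qquad E=\sum_{i=1}^n\sum_{j\in\bar N_i(t)}|v_j-v_i| .
\]
Since $W\ge0$, the function $E$ is integrable on $[0,\infty)$. Since $|\dot v_i|\le a^*E$, each $v_i$ converges. Integrability of $E$ forces the two ends of a recurrent arc to have the same limit, so every limit equals $v_0=0$.

\medskip
\noindent\emph{``Only if'' part.} Suppose that $\cG([s,\infty))$ is not L-connected, and let $U\neq\emptyset$ be the set of followers that no leader reaches in it. Take $z=0$, place the leaders at the origin, and start every follower at the same unit vector $e$. The functions $\xi_i=\langle e,x_i\rangle$ satisfy
\[
\dot\xi_i=\sum_{j\in N_i(\sigma(t))}a_{ij}(\xi_j-\xi_i)-a_{i0}\xi_i,\qquad\xi_i(0)=1 .
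\]
Let $C$ bound the weights $a_{i0}$ along this solution on $[0,s]$. By Lemma \ref{max}, $\mu=\min_i\xi_i$ satisfies $\dot\mu\ge-C\mu$ on this interval as long as it is positive, so $\mu(s)\ge e^{-Cs}$. After time $s$ no arc enters $U$ from outside, so $\min_{i\in U}\xi_i$ is nondecreasing by the same lemma. Hence $\Dt\ge e^{-Cs}$ for all $t\ge s$, which contradicts SiISS with $z=0$. \hfill$\square$

\section{Conclusions}

Under the dwell-time and weight assumptions of \cite{shj}, the equivalence of SISS and UJLC follows from a convexity inequality, a comparison lemma and a lower bound for one linear filter. The filter holds all the information about the switching that the proof needs, and it supplies an explicit ISS-Lyapunov function. The SiISS theorems follow from the same comparison lemma. We have not tried to optimize the rate $\lambda$.

\begin{thebibliography}{99}

\bibitem{abr} F. Ancona, M. Bentaibi and F. Rossi, Exponential convergence of multiagent systems with lack of connection, arXiv:2510.11334, 2025.

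\bibitem{bcv} F. Blanchini, P. Colaneri and M. E. Valcher, Switched positive linear systems, \emph{Foundations and Trends in Systems and Control}, 2(2):101--273, 2015.

\bibitem{briat} C. Briat, Hybrid $L_\infty\times\ell_\infty$-performance analysis and control of linear time-varying impulsive and switched positive systems, arXiv:2005.01771, 2020.

\bibitem{cre} Y. Cao, W. Ren and M. Egerstedt, Distributed containment control with multiple stationary or dynamic leaders in fixed and switching directed networks, \emph{Automatica}, 48:1586--1597, 2012.

\bibitem{ht} J. M. Hendrickx and J. N. Tsitsiklis, Convergence of type-symmetric and cut-balanced consensus seeking systems, \emph{IEEE Trans. Automatic Control}, 58(1):214--218, 2013; arXiv:1102.2361.

\bibitem{jad} A. Jadbabaie, J. Lin and A. S. Morse, Coordination of groups of mobile autonomous agents using nearest neighbor rules, \emph{IEEE Trans. Automatic Control}, 48(6):988--1001, 2003.

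\bibitem{ml} M. Maghenem and A. Lor\'{\i}a, Lyapunov functions for persistently-excited cascaded time-varying systems: application to consensus, \emph{IEEE Trans. Automatic Control}, 62(7), 2017.

\bibitem{mm} M. Malisoff and F. Mazenc, \emph{Constructions of Strict Lyapunov Functions}, Springer, 2009.

\bibitem{mor} L. Moreau, Stability of continuous-time distributed consensus algorithms, arXiv:math/0409010, 2004.

\bibitem{pc} A. V. Proskurnikov and M. Cao, Differential inequalities in multi-agent coordination and opinion dynamics modeling, \emph{Automatica}, 85:202--210, 2017; arXiv:1610.03373.

\bibitem{sh} G. Shi and Y. Hong, Global target aggregation and state agreement of nonlinear multi-agent systems with switching topologies, \emph{Automatica}, 45(5):1165--1175, 2009.

\bibitem{shj} G. Shi, Y. Hong and K. H. Johansson, Connectivity and set tracking of multi-agent systems guided by multiple moving leaders, \emph{IEEE Trans. Automatic Control}, 57(3):663--676, 2012. Theorem numbers refer to arXiv:1112.1335.

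\bibitem{sj} G. Shi and K. H. Johansson, Multi-agent robust consensus: convergence analysis and application, arXiv:1108.3226, 2011.

\end{thebibliography}

\end{document}
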